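# A short proof of a risk formula for symmetric estimators of the inverse scatter matrix under Wishart scale mixtures

Claude

*Autonomous unpublished manuscript*

**Abstract**

Boukehil, Fourdrinier, Mezoued and Strawderman computed the risk difference between the estimators $aS^+ + cSG(S)$ and $aS^+$ of $\Sigma^{-1}$, under Efron-Morris type losses, when $S$ is a scale mixture of Wishart matrices and $G$ is homogeneous. We give a short proof of their formula, including the Stein-Haff type identity that they quote, for invertible and singular $S$ together. The algebra reduces to constant matrices, and the analysis to one explicit sequence of test functions. We assume weak differentiability, finite risks, existence of the expectation in the formula, and symmetry of the estimator. The last two conditions are tacit in the original work. Without symmetry the formula can fail, and we give the missing term when the other terms are finite.

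*AMS subject classifications:* 62H12, 62C99.

*Key words and phrases:* precision matrix, scale mixture, singular Wishart distribution, Stein-Haff identity, weak derivative.

## 1 Introduction

Risk comparisons for estimators of a precision matrix usually rest on an integration by parts formula for the Wishart distribution. For an invertible Wishart matrix, this formula is due to Stein [11] and Haff [7]. Kubokawa and Srivastava [9], Konno [8] and Chételat and Wells [2] gave singular versions. A form covering both cases appears in Haddouche, Fourdrinier and Mezoued [6] (see also [5, Lemma 2.1]). Boukehil, Fourdrinier, Mezoued and Strawderman [1] quote this form without proof and deduce from it their main result, Theorem 2.1. Our purpose is to prove that theorem from first principles.

The model is
$$
S=VW,\qquad W=XX^\top, \tag{1.1}
$$
where the $p\times n$ matrix $X$ has independent $\mathcal N_p(0,\Sigma)$ columns, $\Sigma$ is positive definite, and $V>0$ is independent of $X$. Thus $W$, denoted by $\tilde S$ in [1], has the distribution $\mathcal W_p(n,\Sigma)$. We write $\mu_\beta=E[V^\beta]$. For an integer $k\ge0$, an estimator is assessed by the risk
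$$
R_k(\hat\Sigma^{-1})=E\big[\operatorname{tr}\{(\hat\Sigma^{-1}-\Sigma^{-1})^2S^k\}\big], \tag{1.2}
$$
the case $k=1$ going back to Efron and Morris [4]. With $S^+$ the Moore-Penrose inverse, $a>0$ and $c\in\mathbb R$, the quantity of interest is
$$
\Delta(G)=R_k\big(aS^++cSG(S)\big)-R_k(aS^+),
$$
where the matrix function $G$ satisfies, for some $\alpha\in\mathbb R$,
$$
G(vS)=v^\alpha G(S)\qquad\text{for all } v>0. \tag{1.3}
$$

The closest earlier argument, and the shortest we know for a singular Stein-Haff identity, is Lemma 3 of Chételat and Wells [2], which extends work of Konno [8]. (We know [6] only through the statements in [1] and [5].) They standardize $X$ and invoke a divergence form of Stein's normal identity [10]. The idea of integrating by parts in $X$ rather than in $W$ comes from these papers. To reach the theorem along that route, one still needs the normal identity itself, its validity across the rank-deficient matrices, where $G$ may blow up, and a translation into the differential operator used in [1].

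We replace these steps by two observations.

- The operator of [1] and the Euclidean divergence in $X$ obey the same product rule, so it suffices to compare them on constant matrices.
- A standard cutoff argument, applied to a log-determinant barrier, produces an error involving only the two cross terms of the loss. Finite risk therefore disposes of infinity and of the rank-deficient matrices at once.

No Stein type identity is quoted. The proof uses no Wishart density, surface integral or boundary condition, and no derivative of $S^+$ or of eigenvectors. The mixing variable is removed by scaling, as in [1].

We take the estimators of the symmetric matrix $\Sigma^{-1}$ to be symmetric. This is not stated in [1], but it holds in all the examples there, and some such condition is needed to merge the two cross terms in Equation (2.1) of that paper.

Section 2 contains the whole proof. Section 3 gives an example and Section 4 some concluding remarks. The Appendix, which is not used in Section 2, treats nonsymmetric estimators and noninteger degrees of freedom.

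## 2 The formula for the risk difference

Let $m=n\wedge p$ and let $\Omega$ be the open set of $p\times n$ matrices of rank $m$, so that $X\in\Omega$ almost surely. On $\Omega$, the projector $P=W^+W=WW^+$ satisfies $PX=X$ and $\operatorname{tr}P=m$. The symbols $\nabla$ and $\operatorname{div}$ refer to the entries of $X$, and $\langle A,A'\rangle=\operatorname{tr}\{A^\top A'\}$.

A function $f(W)$ is called *weakly differentiable* if $X\mapsto f(XX^\top)$ is locally integrable on $\Omega$ and has locally integrable weak first derivatives there. Since $X\mapsto XX^\top$ is a submersion of $\Omega$ onto the manifold of positive semidefinite matrices of rank $m$, this is the usual notion on that manifold. Nothing is required at matrices of lower rank.

Haff's operator is $D=\big(\tfrac12(1+\delta_{ij})\,\partial/\partial W_{ij}\big)_{1\le i,j\le p}$. It acts on a matrix function by formal matrix multiplication. The chain rule reads $\nabla f=2(Df)X$, whence
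$$
2PDf=W^+X(\nabla f)^\top. \tag{2.1}
$$
In particular, $PDf$ depends only on the values of $f$ at matrices of rank $m$. When $n<p$ and $f$ is given only on those matrices, (2.1) is the meaning of $PDf$. For a $p\times p$ matrix function $K=K(W)$, set
$$
\mathcal TK=(n-m-1)\operatorname{tr}\{PK\}+2\operatorname{tr}\{PD\{K^\top W\}\}.
$$

**Lemma 2.1** (Stein-Haff type identity). *Let $K$ be weakly differentiable. Then, almost everywhere on $\Omega$,*
$$
\mathcal TK=\operatorname{div}(K^\top X). \tag{2.2}
$$
*If, in addition, $t=\operatorname{tr}\{\Sigma^{-1}WK\}$ and $h=\operatorname{tr}\{PK\}$ are integrable, then $E[t]=E[\mathcal TK]$ whenever the latter is defined in $[-\infty,\infty]$.*

*Proof.* By linearity, it suffices to prove (2.2) for $K=fC$, with $f$ scalar and $C$ constant. Since $D_{ij}W_{rs}=\frac12(\delta_{ir}\delta_{js}+\delta_{is}\delta_{jr})$, we have $2D\{C^\top W\}=C+\operatorname{tr}\{C\}I_p$. The product rule and (2.1) give
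$$
\begin{aligned}
\mathcal T(fC)&=f\,\big[(n-m)\operatorname{tr}\{PC\}+m\operatorname{tr}\{C\}\big]+\operatorname{tr}\{W^+X(\nabla f)^\top C^\top W\}\\
&=nf\operatorname{tr}\{C\}+\langle\nabla f,C^\top X\rangle\\
&=\operatorname{div}(fC^\top X).
\end{aligned}
$$
The second equality holds because either $n=m$ or $P=I_p$, and because $WW^+X=X$.

For the second assertion, let $l_1,\dots,l_m$ be the positive eigenvalues of $W$, and define on $\Omega$
$$
\rho(X)=\operatorname{tr}\{\Sigma^{-1}W\}-\log(l_1\cdots l_m).
$$
The product $l_1\cdots l_m$ is the determinant of the smaller of the matrices $XX^\top$ and $X^\top X$. Hence $\rho$ is smooth, and in either case $\nabla\rho=2(\Sigma^{-1}-W^+)X$. Moreover $\rho\ge\sum_i(\lambda l_i-\log l_i)$, where $\lambda>0$ is the least eigenvalue of $\Sigma^{-1}$. An upper bound on $\rho$ thus keeps every $l_i$ away from $0$ and $\infty$, so the sets $\{\rho\le r\}$ are compact in $\Omega$.

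Take a smooth nonincreasing function $\chi$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. The functions $\chi_j=\chi(\rho/j)$ have compact support in $\Omega$ and increase to $1$. The density $\varphi$ of $X$ satisfies $\nabla\varphi=-\varphi\,\Sigma^{-1}X$, and
$$
\langle\Sigma^{-1}X,K^\top X\rangle=t,\qquad \langle W^+X,K^\top X\rangle=h.
$$
By (2.2) and the definition of a weak derivative, with test function $\chi_j\varphi$,
$$
E[\chi_j\,\mathcal TK]=-\int_\Omega\langle\nabla(\chi_j\varphi),K^\top X\rangle\,dX
=E[\chi_j\,t]-\frac2j\,E\big[\chi'(\rho/j)\,(t-h)\big]. \tag{2.3}
$$
The right-hand side tends to $E[t]$, since $t$ and $h$ are integrable and $\chi'$ is bounded. The left-hand side tends to $E[\mathcal TK]$, by monotone convergence for the positive and negative parts. $\square$

We can now prove Theorem 2.1 of [1]. As usual, $0\cdot\infty=0$.

**Theorem 2.1.** *Under Model (1.1), let $G$ satisfy (1.3), with $SG(S)$ symmetric and $S^kG(S)$ weakly differentiable. Suppose that $aS^+$ and $aS^++cSG(S)$ have finite risk (1.2). Set*
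$$
\begin{aligned}
\delta(G)={}&c^2\mu_{k+2\alpha+2}\operatorname{tr}\{W^k[WG(W)]^2\}\\
&+2c\,\big[a\mu_{k+\alpha}-\mu_{k+\alpha+1}(n-m-1)\big]\operatorname{tr}\{W^+W^{k+1}G(W)\}\\
&-4c\,\mu_{k+\alpha+1}\operatorname{tr}\{W^+WD\{G^\top(W)W^{k+1}\}\}.
\end{aligned} \tag{2.4}
$$
*Then $\Delta(G)=E[\delta(G)]$ whenever this expectation is defined in $[-\infty,\infty]$.*

*Proof.* Put $B=WG(W)$ and $K=W^kG(W)$. For a matrix function $A$ of $W$, let $\|A\|^2=E[\operatorname{tr}\{AW^kA^\top\}]$, the squared $L^2$ norm of $AW^{k/2}$. By symmetry, homogeneity and Tonelli's theorem,
$$
R_k\big(aS^++cSG(S)\big)=E_V\Big[V^k\,\big\|aV^{-1}W^+-\Sigma^{-1}+cV^{\alpha+1}B\big\|^2\Big], \tag{2.5}
$$
where the norm is computed with $V$ fixed. We may assume $c\ne0$ and $\|B\|\neq0$. Indeed, if $\|B\|=0$, then $G^\top W^{k+1}=BW^k=0$ almost surely, and both $\Delta(G)$ and $\delta(G)$ vanish.

We first check that the square can be expanded term by term. Clearly $\|\Sigma^{-1}\|<\infty$. As (2.5) is finite both with and without its last term, the triangle inequality shows that $\|W^+\|$, $\|B\|$ and $\mu_{k+2\alpha+2}$ are finite. The functions $W^+W^{k/2}$ and $\Sigma^{-1}W^{k/2}$ are nonzero and homogeneous of different orders, hence linearly independent in $L^2$. Thus $\|xW^+-\Sigma^{-1}\|^2\ge\varepsilon(x^2+1)$ for some $\varepsilon>0$ and all real $x$, and $R_k(aS^+)<\infty$ forces $\mu_{k-2},\mu_k<\infty$. By the Cauchy-Schwarz inequality, $\mu_{k+\alpha}$ and $\mu_{k+\alpha+1}$ are finite, and
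$$
h=\operatorname{tr}\{W^+W^kB\}\qquad\text{and}\qquad t=\operatorname{tr}\{\Sigma^{-1}W^kB\}
$$
are integrable. These are exactly the functions $h$ and $t$ of Lemma 2.1 for our $K$.

Expanding (2.5) now gives
$$
\Delta(G)=c^2\mu_{k+2\alpha+2}\,E[\operatorname{tr}\{W^kB^2\}]+2ac\,\mu_{k+\alpha}\,E[h]-2c\,\mu_{k+\alpha+1}\,E[t],
$$
while (2.4) reads
$$
\delta(G)=c^2\mu_{k+2\alpha+2}\operatorname{tr}\{W^kB^2\}+2ac\,\mu_{k+\alpha}\,h-2c\,\mu_{k+\alpha+1}\,\mathcal TK. \tag{2.6}
$$
If $E[\delta(G)]$ is defined, so is $E[\mathcal TK]$, and it equals $E[t]$ by Lemma 2.1. $\square$

The expectation of a nonpositive function is always defined, so the domination criterion of [1] follows.

**Corollary 2.1.** *Let $G$ be as in Theorem 2.1, with both risks finite. If $\delta(G)\le0$ almost surely, then $\delta(G)$ is integrable and $\Delta(G)\le0$.*

**Comment.** The proviso in Theorem 2.1 only asks that the formula have a meaning. Without it, (2.3) still gives $\Delta(G)=\lim_jE[\chi_j\,\delta(G)]$. The integrability of $t$, which is a hypothesis in [1], is here a consequence of finite risk.

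The integrability of $h$ also follows from finite risk, but it cannot be dropped from Lemma 2.1. For $p=1$, $n=2$ and $K(W)=1/W$, we have $t=\Sigma^{-1}$ while $\mathcal TK=0$.

## 3 An example

Formula (2.2) also shortens the computation of $\delta(G)$. Take $k=1$ and the correction of Dey [3], $G(S)=I_p/\operatorname{tr}\{S^2\}$, for which $\alpha=-2$. Assume $|n-p|\ge2$ and $\mu_{-1},\mu_1<\infty$. Both risks are then finite, because $E[\operatorname{tr}\{W^+\}]<\infty$ and $\operatorname{tr}\{W^3\}/(\operatorname{tr}\{W^2\})^2\le\operatorname{tr}\{W^+\}$.

Here $K=W/\operatorname{tr}\{W^2\}$. From $\operatorname{div}(WX)=(n+p+1)\operatorname{tr}\{W\}$ and $\nabla\operatorname{tr}\{W^2\}=4WX$, we get
$$
\mathcal TK=(n+p+1)\frac{\operatorname{tr}\{W\}}{\operatorname{tr}\{W^2\}}-4\frac{\operatorname{tr}\{W^3\}}{(\operatorname{tr}\{W^2\})^2}.
$$
For $a=(|n-p|-1)/\mu_{-1}$, Equation (2.6) becomes
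$$
\delta(G)=\frac{c}{(\operatorname{tr}\{W^2\})^2}\Big[(c\mu_{-1}+8)\operatorname{tr}\{W^3\}-4(m+1)\operatorname{tr}\{W\}\operatorname{tr}\{W^2\}\Big].
$$
As $\operatorname{tr}\{W^3\}\le\operatorname{tr}\{W\}\operatorname{tr}\{W^2\}$, this is negative for $0<c<4(m-1)/\mu_{-1}$. We recover the first case of [1, Proposition 5.2], which is obtained there by differentiating the spectral decomposition of $W$.

## 4 Concluding remarks

The projector and the constant $n-m-1$ in the unified Stein-Haff identity arise from writing the ordinary divergence of $K^\top X$ in terms of $W$. For the losses in (1.2) and symmetric estimators, integrating this divergence needs no boundary hypothesis. The reason is that the gradient of the barrier $\rho$ is built from $\Sigma^{-1}$ and $W^+$, the same two matrices that make up the error of the reference estimator.

## Appendix

### A.1 Nonsymmetric estimators

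When $B=WG(W)$ is not symmetric, the loss in (1.2) is no longer a squared norm and may be negative. We therefore assume directly that the terms of the formula are finite.

**Proposition A.1.** *Under Model (1.1), let $c\neq0$ and let $G$ satisfy (1.3), with $S^kG(S)$ weakly differentiable. Suppose that both losses, $t=\operatorname{tr}\{\Sigma^{-1}W^kB\}$ and the three traces in (2.4) are integrable, and that the three moments in (2.4) are finite. Then*
$$
\Delta(G)=E[\delta(G)]-c\,\mu_{k+\alpha+1}\,E[\kappa],\qquad \kappa=\operatorname{tr}\{\Sigma^{-1}(BW^k-W^kB)\}.
$$

*Proof.* Since $W^+$ commutes with $W^k$, the difference of the two losses is
$$
c^2V^{k+2\alpha+2}\operatorname{tr}\{W^kB^2\}+2ac\,V^{k+\alpha}h-c\,V^{k+\alpha+1}(2t+\kappa),
$$
with $h=\operatorname{tr}\{W^+W^kB\}$. The term in $\kappa$ is integrable because the sum and all the other terms are. Take expectations, apply Lemma 2.1 to $K=W^kG(W)$, and compare with (2.6). $\square$

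Under these assumptions, the formula of [1] holds exactly when $E[\kappa]=0$. This covers every $G$ when $k=0$, and every $G$ commuting with $S$.

The extra term does not vanish in general. Take $V=1$, $k=1$, $n\ge p+2$, and $G=C$ constant and symmetric, so that all the assumptions hold. The Gaussian moment formula $E[WCW]=n(n+1)\Sigma C\Sigma+n\operatorname{tr}\{C\Sigma\}\Sigma$, applied to $C$ and to $I_p$, gives
$$
E[\kappa]=n\big(p\operatorname{tr}\{C\Sigma\}-\operatorname{tr}\{C\}\operatorname{tr}\{\Sigma\}\big).
$$
For $p=2$, $\Sigma=\operatorname{diag}(2,1)$ and $C=\operatorname{diag}(1,0)$, this equals $n$.

### A.2 Noninteger degrees of freedom

In (1.1), $n$ is an integer. Theorem 2.1 also holds for $W\sim\mathcal W_p(n,\Sigma)$ with real $n>p-1$, on taking $m=p$ and weak derivatives on the cone of positive definite matrices. The Wishart density $\psi$ and the barrier $\rho=\operatorname{tr}\{\Sigma^{-1}W\}-\log\det W$ satisfy
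$$
2D\psi=\big[(n-p-1)W^{-1}-\Sigma^{-1}\big]\psi,\qquad D\rho=\Sigma^{-1}-W^{-1}.
$$
Since $\chi_j$ has compact support in the cone, $\int\operatorname{tr}\{D\{\chi_j\psi K^\top W\}\}\,dW=0$. By the product rule, this is the equality of the two outer members of (2.3). The rest of the proof is unchanged.
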